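# How Many Bits Survive in the Whitespace?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information can be hidden in the whitespace of a text that is later edited. Sato et al. (2023) hide a message by choosing among $p$ Unicode spaces, and they protect it with an error correction code. Deleting a word shifts all later spaces, so this approach is bounded by the capacity of the deletion channel. We show that the visible words remove almost all of this loss, even though the sender cannot change them and the validator has never seen them. Suppose that each word is deleted with probability $d$, and that the words are independent and roughly uniform with effective vocabulary size $V$. For every $0<d<1$ and $p\ge2$, we prove that the capacity is

$$
(1-d)\ln p-(1+o(1))\,(1-d)\sqrt{\frac{d\,\ln p\,\ln V}{2V}}\qquad(V\to\infty)
$$

nats per word. A streaming lookup table attains this rate. Our main result is the matching impossibility theorem, which gives the exact constant and covers embedders that read the entire text in advance.

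## 1 Introduction

Unicode has many codepoints that look like a space. Easymark (Sato et al., 2023) uses them to watermark a text without changing any word. Its steganographic variant writes the $i$-th digit of a message into the $i$-th space. To cope with edits, Sato et al. suggest applying an error correction code first, and they illustrate the idea with one flipped digit.

However, a person who edits a text does not see the digits and rarely flips one. The person deletes words, and the spaces go with them. The digits thus pass through a deletion channel, which is much worse than an erasure channel. When half of the words are deleted, half of the binary marks remain, but no code for these marks carries more than $0.2015$ bits per original word (Rubinstein and Con, 2023).

Whitespace steganography has a feature that the deletion channel lacks: each surviving mark is still attached to a word. We ask **how much of the lost synchronization the words can restore**. The words are not serial numbers. The sender does not choose them, they repeat, and the validator has no original to align them with.

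We answer this question up to the exact second-order term. The optimal method looks up each word in a table to select the next space, and it replaces the table every $\Theta(\sqrt{V\ln V})$ words. Keeping a table wastes marks on repeated words. Replacing it forces the validator to search for the place of replacement. We prove that every method, whether or not it is built from tables, pays these two costs.

We make three contributions.

- We propose Tablemark, which has a guarantee for every text and every deletion pattern chosen without looking at the marks. In the example above, it carries $0.36$ bits per word when $V=100$.
- We propose Anchormark, which waits for a special word before replacing the table. This multiplies the guaranteed gap to the erasure capacity by $\sqrt d$.
- We prove that this gap is asymptotically optimal, including its constant.

## 2 Problem Setting

A text is a sequence $W=(W_1,\dots,W_n)$ of words. An embedder receives $W$ and a message $M$ that is uniform on a set $\mathcal M$ and independent of $W$. It selects marks $B_1,\dots,B_n\in[p]$, where $B_i$ specifies the space after $W_i$. It may share a random key with the validator.

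An editor keeps a set $S\subseteq[n]$ of words together with their spaces. We exclude U+0020 from the $p$ codepoints, so newly typed words that are followed by an ordinary space can be recognized and discarded. The validator receives the sequence $Y$ of pairs $(W_i,B_i)$, $i\in S$, in order but without their indices. We write $Y^{\mathrm w}$ for the received words and $Y^{\mathrm b}$ for the received marks.

Unless stated otherwise, each position survives independently with probability $s=1-d$, and the words are i.i.d. with a law $P$ on a finite vocabulary. The effective vocabulary size is

$$
V=\Big(\sum_w P(w)^2\Big)^{-1}.
$$

The capacity $C$ is the supremum of the rates $\frac1n\ln|\mathcal M|$ at which the message can be recovered with error probability tending to zero as $n\to\infty$. Revealing $S$ to the validator shows that $C\le s\ln p$, the erasure capacity. If the marks do not depend on the words, then $Y^{\mathrm w}$ is useless, and the best rate is that of the $p$-ary deletion channel.

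Entropies are in nats. We fix $0<d<1$ and $p\ge 2$, and define

$$
\Delta=s\sqrt{\frac{d\ln p\,\ln V}{2V}}.
$$

## 3 Proposed Method

Our two methods share a construction. The key consists of independent uniform symbols $F(m,t,w)\in[p]$. The embedder splits the text into consecutive blocks by a rule that depends only on the words. To send $m$, it gives the mark $F(m,t,w)$ to each occurrence of $w$ in block $t$.

A *cut* assigns nondecreasing block numbers to the received words. Its *weight* is the number of distinct (block, word) pairs. The validator has a threshold $D$ and a list $\mathcal L$ of cuts that depends only on $Y^{\mathrm w}$. It accepts a message if that message explains all received marks under some listed cut of weight at least $D$.

**Proposition 3.1.** *Fix any text and any set $S$, independently of the key. If the true cut is in $\mathcal L$ and has weight at least $D$, then the sent message is the only accepted one, except with probability $|\mathcal M||\mathcal L|p^{-D}$.*

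*Proof.* The sent message is accepted. The tables of any other message are independent of $Y$, so they explain the marks under a given cut of weight at least $D$ with probability at most $p^{-D}$. Take a union bound. ∎

For random texts and deletions, averaging gives one fixed key that performs as well as a random key. Our capacity bounds therefore need no secret.

### 3.1 Lookup Tables (Tablemark)

Tablemark uses blocks of a fixed length $\ell$.

```python
def embed(words, m):
    return "".join(w + SPACES[F(m, i // ELL, w)]
                   for i, w in enumerate(words))
```

There are at most $(\ell+1)^{\lceil n/\ell\rceil}$ possible cuts. By Proposition 3.1, on any text, each block earns $\ln p$ per distinct surviving word and pays at most $\ln(\ell+1)$. Random deletions reduce the payment.

**Proposition 3.2.** *Let $D_\ell$ be the number of distinct surviving words in a block. For every $P$ and $\ell$,*

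$$
C\ \ge\ \frac{\mathbb E[D_\ell]\ln p-H(\mathrm{Bin}(\ell,s))}{\ell}
\ \ge\ s\Big(1-\frac{s\ell}{2V}\Big)\ln p-\frac{\ln\big(2\pi e(sd\ell+\frac1{12})\big)}{2\ell}. \tag{1}
$$

*Proof.* A cut is specified by the numbers of survivors in the blocks, which are i.i.d. $\mathrm{Bin}(\ell,s)$. Let $\mathcal L$ consist of the typical sequences of these numbers. The true weight is a sum of independent copies of $D_\ell$. The first inequality follows from Proposition 3.1 and the law of large numbers.

For the second, $D_\ell$ is at least the number of survivors minus the number of equal pairs among them, so $\mathbb E D_\ell\ge s\ell-\binom\ell2s^2/V$. An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ (Cover and Thomas, 2006). ∎

With the best $\ell$, the gap between $s\ln p$ and the right side of (1) is $(1+o(1))\Delta/\sqrt d$.

### 3.2 Waiting for an Anchor (Anchormark)

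The validator can predict each block boundary to within about $\sqrt\ell$ words. Anchormark puts the boundary at a word that stands out in a range of this size. Set

$$
\ell=\Bigg\lceil\sqrt{\frac{dV\ln V}{2s^2\ln p}}\,\Bigg\rceil,\qquad R=\lceil\sqrt\ell\,\ln\ell\rceil .
$$

Fix a set of words, called *anchors*, whose total probability lies in $[\ell^{-1/2},2\ell^{-1/2}]$. It exists for large $V$ because $\max_w P(w)\le V^{-1/2}\le\ell^{-1/2}$.

Divide the text into *frames* of $\ell$ words. Block $t$ begins at the first anchor among the first $R$ words of frame $t$, or at the $R$-th word if there is no such anchor. The words before block 1 form block 0. The embedder needs no lookahead.

**Proposition 3.3.** *Uniformly over all $P$, we have $C\ge s\ln p-(1+o(1))\Delta$ as $V\to\infty$.*

*Proof.* Call a frame *regular* if it has an anchor among its first $R$ words, its number of survivors is within $R$ of $s\ell$, and its last $4R$ survivors include at most $\ln^2\ell$ anchors. These conditions fail with probabilities at most $1/\ell$, $1/\ln^2\ell$ (Chebyshev), and $O(1/\ln\ell)$ (Markov).

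Let $G_t$ be the number of survivors before block $t$. We count the choices for $G_t$ given $G_{t-1}$ and $Y^{\mathrm w}$. If frames $t-1$ and $t$ are regular, then $|G_t-G_{t-1}-s\ell|\le2R$. There are three cases.

1. Both frames are regular, and the first word of block $t$ survives. Then received word $G_t+1$ is an anchor in a known range of at most $4R+1$ positions. Every earlier anchor in this range is among the last $4R$ survivors of frame $t-1$. There are at most $1+\ln^2\ell$ choices.
2. Both frames are regular, and that word is deleted. There are at most $4R+1$ choices.
3. Otherwise, there are at most $2\ell$ choices.

The case depends on only two consecutive frames. By the law of large numbers, with probability tending to one as $n\to\infty$, cases 2 and 3 have frequencies at most $d+o(1)$ and $o(1)$. List all cuts that have a description with these frequencies. Specifying the cases costs at most $\ln 3$ per frame, so

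$$
\frac1n\ln|\mathcal L|\le\frac{(d/2+o(1))\ln\ell}{\ell}=(1+o(1))\frac{d\ln V}{4\ell}.
$$

Each block lies in a fixed window of $\ell+R$ positions. Counting equal pairs in these windows shows that, with probability tending to one, the true weight is at least $n\big(s-(1+o(1))s^2\ell/(2V)\big)$. By Proposition 3.1, the gap is at most

$$
(1+o(1))\Big(\frac{d\ln V}{4\ell}+\frac{s^2\ell\ln p}{2V}\Big)=(1+o(1))\Delta. \qquad ∎
$$

### 3.3 Limitation

Like Easymark, our methods are erased by normalizing the whitespace. Our model also excludes edits that reorder words or replace a word while keeping its old space. The embedders are fast when $F$ is a hash function, but our validator searches over all messages, and we do not give an efficient one.

Natural language is neither independent nor close to uniform. Proposition 3.1 applies to it as stated, but the theorem below does not.

### 3.4 Impossibility Theorem

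An embedder could change its table gradually, hash long contexts, give repeated words fresh marks, or place boundaries after reading the whole text. We show that no such refinement improves the leading term of the gap.

**Theorem 3.4 (Impossibility Theorem, Informal).** *If no word is much more frequent than a typical word, every method loses asymptotically as much as Anchormark.*

**Theorem 3.5 (Impossibility Theorem, Formal).** *Fix $0<d<1$, $p\ge2$, $\Lambda\ge1$, and $\eta>0$. There is $V_0$ such that the following holds. Suppose that $V\ge V_0$ and*

$$
\max_w P(w)\le\Lambda/V. \tag{2}
$$

*Then, for every $n\ge V$ and every embedder,*

$$
I(M;Y\mid\mathrm{key})\le n\big(s\ln p-(1-\eta)\Delta\big).
$$

*Consequently, under (2),*

$$
C=s\ln p-(1+o(1))\,\Delta\qquad(V\to\infty).
$$

Appendix A proves the inequality. The formula for $C$ then follows from Fano's inequality and Proposition 3.3.

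The idea is to extract tables from an arbitrary good code. At each place in the received text, we ask which mark we would expect if a given word were inserted there. The answers form a table. Each substantial change of this table costs $\frac d4\ln V$ nats. Between such changes, almost all repeated words receive equal marks.

**Counterexample.** Assumption (2) cannot be dropped. Let one word have probability $1/k$, and spread the remaining mass uniformly over $k^6$ words. Then $V\sim k^2$. With $\ell=k^2$, counting only the rare words gives $\mathbb E D_\ell\ge s\ell(1-1/k)-\ell^2/(2k^6)$. The first inequality in (1) gives a gap of $O(1/k)=o(\Delta)$.

**Remark (Implications).** Sato et al. stress that their watermark can be added to a stream. Theorem 3.5 shows that streaming costs nothing in the first two terms of the capacity. Access to the original text does matter: a validator who holds it reduces the gap to $O(1/V)$, as Appendix B shows. The square-root term is thus the price of not having the original.

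## 4 Numerical Comparison

Table 1 evaluates proved bounds for $p=2$ and involves no simulation. The second row is the upper bound of Rubinstein and Con (2023, Table 1) on the binary deletion capacity. It applies to Easymark with any error correction code. The last two rows evaluate (1), rounded down, and do not require (2).

**Table 1:** Rates in bits per original word.

| | $d=0.1$ | $d=0.3$ | $d=0.5$ | $d=0.68$ |
|---|---|---|---|---|
| Any method, at most | 0.90 | 0.70 | 0.50 | 0.32 |
| Marks that ignore the words, at most | 0.6762 | 0.3513 | 0.2015 | 0.1199 |
| Tablemark, $V=100$, at least | 0.69 ($\ell=25$) | 0.51 ($\ell=35$) | 0.36 ($\ell=50$) | 0.22 ($\ell=80$) |
| Tablemark, $V=1000$, at least | 0.82 ($\ell=90$) | 0.63 ($\ell=120$) | 0.45 ($\ell=180$) | 0.28 ($\ell=300$) |

At each of these deletion probabilities, an effective vocabulary of 100 words suffices to beat every code that ignores the words.

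## 5 Related Work

Hiding data in Unicode spaces predates Easymark (Por et al., 2012; Rizzo et al., 2016). Innamark (Hellmeier et al., 2025) gains robustness by repeating the message. Nemecek et al. (2026) measure the number of available bits per character across scripts and normalizations, and their detector holds the original text. These works do not determine a capacity under word deletions.

The capacity of the deletion channel is known asymptotically for small $d$ (Kalai et al., 2010; Kanoria and Montanari, 2013). The numerical bounds used in Table 1 have since been sharpened (Pinto and Ribeiro, 2026; Papailiopoulos, 2026), which can only widen the separation. The erasure rate can be approached when the sender controls a large alphabet (Diggavi and Grossglauser, 2006; Haeupler and Shahrasbi, 2017). In our problem, the sender may control just one bit per symbol.

Our embedders combine known ideas. Tables indexed by a state that the sender observes are Shannon's (1958) strategies. Marks keyed by content appear in database watermarking (Agrawal and Kiernan, 2002) and in LLM watermarking (Kirchenbauer et al., 2023; Zhao et al., 2023; Yoo et al., 2024). Anchors come from content-defined chunking (Manber, 1994; Muthitacharoen et al., 2001). Coumou and Sharma (2006) combine feature-based embedding with insertion-deletion codes.

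Watermarking is commonly analyzed as coding with side information (Gel'fand and Pinsker, 1980; Moulin and O'Sullivan, 2003). Those capacity formulas assume aligned outputs and do not cover deletions. In the Gaussian watermarking game, the original is of no help to the decoder (Cohen and Lapidoth, 2002), in contrast to our setting. Our proof uses the Donsker–Varadhan inequality and the contraction of information under erasures (see Polyanskiy and Wu, 2025), and it reveals survivor counts to the receiver as Fertonani and Duman (2010) do. To our knowledge, neither the order nor the constant of the gap in Theorem 3.5 was known.

## 6 Conclusion

The visible words of a text can synchronize the invisible marks between them. For independent and roughly uniform words, the remaining loss is $(1+o(1))(1-d)\sqrt{d\ln p\ln V/(2V)}$ nats per word, and a streaming lookup table attains it. The sharp loss for heavy-tailed vocabularies and for editors who replace words remains open.

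## References

- R. Agrawal and J. Kiernan. Watermarking relational databases. *VLDB*, 2002.
- A. Cohen and A. Lapidoth. The Gaussian watermarking game. *IEEE Trans. Inf. Theory*, 2002.
- D. Coumou and G. Sharma. Watermark synchronization for feature-based embedding: Application to speech. *ICME*, 2006.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- S. Diggavi and M. Grossglauser. On information transmission over a finite buffer channel. *IEEE Trans. Inf. Theory*, 2006.
- D. Fertonani and T. Duman. Novel bounds on the capacity of the binary deletion channel. *IEEE Trans. Inf. Theory*, 2010.
- S. Gel'fand and M. Pinsker. Coding for channel with random parameters. *Probl. Control Inf. Theory*, 1980.
- B. Haeupler and A. Shahrasbi. Synchronization strings: Codes for insertions and deletions approaching the Singleton bound. *STOC*, 2017.
- M. Hellmeier et al. Innamark: A whitespace replacement information-hiding method. arXiv:2502.12710, 2025.
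- A. Kalai, M. Mitzenmacher, and M. Sudan. Tight asymptotic bounds for the deletion channel with small deletion probabilities. *ISIT*, 2010.
- Y. Kanoria and A. Montanari. Optimal coding for the binary deletion channel with small deletion probability. *IEEE Trans. Inf. Theory*, 2013.
- J. Kirchenbauer et al. A watermark for large language models. *ICML*, 2023.
- U. Manber. Finding similar files in a large file system. *USENIX Winter*, 1994.
- P. Moulin and J. O'Sullivan. Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory*, 2003.
- A. Muthitacharoen, B. Chen, and D. Mazières. A low-bandwidth network file system. *SOSP*, 2001.
- A. Nemecek, Y. Xu, J. Falkenburg, and E. Ayday. No tokenizer, still a gap: Cross-lingual fairness of homoglyph and invisible-character watermarking. arXiv:2610.36432, 2026.
- D. Papailiopoulos. Binary deletion channel capacity to within one hundredth of a bit. arXiv:2609.19412, 2026.
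- M. Pinto and J. Ribeiro. Improved capacity upper bounds for the deletion channel using a parallelized Blahut-Arimoto algorithm. arXiv:2604.05867, 2026.
- Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
- L. Y. Por, K. Wong, and K. O. Chee. UniSpaCh: A text-based data hiding method using Unicode space characters. *J. Syst. Softw.*, 2012.
- S. Rizzo, F. Bertini, and D. Montesi. Content-preserving text watermarking through Unicode homoglyph substitution. *IDEAS*, 2016.
- I. Rubinstein and R. Con. Improved upper and lower bounds on the capacity of the binary deletion channel. arXiv:2305.07156, 2023.
- R. Sato, Y. Takezawa, H. Bao, K. Niwa, and M. Yamada. Embarrassingly simple text watermarks. arXiv:2310.08920, 2023.
- C. Shannon. Channels with side information at the transmitter. *IBM J. Res. Dev.*, 1958.
- K. Yoo, W. Ahn, and N. Kwak. Advancing beyond identification: Multi-bit watermark for large language models. *NAACL*, 2024.
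- X. Zhao, P. Ananth, L. Li, and Y.-X. Wang. Provable robust watermarking for AI-generated text. arXiv:2306.17439, 2023.

## A Proof of Theorem 3.5

### A.1 Setup

Condition on the key, and include any private randomness of the embedder in $M$. The latter can only increase $I(M;Y)$. Now $B$ is a function of $(M,W)$. Fix a constant $\omega\ge1$ and put

$$
\lambda=\sqrt{\frac{\ln V}{V}},\qquad q=\lceil\ln V\rceil,\qquad u=\big\lceil\sqrt V(\ln V)^{1/4}\big\rceil,\qquad L=\big\lceil\omega\sqrt{V\ln V}\big\rceil .
$$

All asymptotic notation refers to $V\to\infty$. It may depend on $d,p,\Lambda,\omega$, and it is uniform in $P$, $n\ge V$, and the embedder. We have $L/V=O(\lambda)$ and $u^2/V\to\infty$, while $1/u$, $u/V$, and $\ln(n+1)/n$ are all $o(\lambda)$.

Define

$$
h=H(Y^{\mathrm b}\mid Y^{\mathrm w},M),\qquad h_0=H(Y^{\mathrm b}\mid Y^{\mathrm w},M,S)\le h .
$$

Since $M$ is independent of $Y^{\mathrm w}$,

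$$
I(M;Y)=H(Y^{\mathrm b}\mid Y^{\mathrm w})-h. \tag{3}
$$

The first term is at most $sn\ln p$. We may therefore assume that $h\le n\Delta=O(\lambda n)$.

We use three elementary facts.

**(F1)** Suppose that $Z$ determines a set $A\subseteq[n]$ and that, given $Z$, the words outside $A$ are i.i.d. with law $P$. Then every discrete variable $\Xi$ satisfies

$$
\sum_i\Pr[i\notin A]\;I(W_i;Z,\Xi\mid i\notin A)\le H(\Xi\mid Z).
$$

Indeed, independence gives $\sum_{i\notin A}I(W_i;\Xi\mid Z=z)\le I(W_{A^c};\Xi\mid Z=z)\le H(\Xi\mid Z=z)$, and we average over $z$.

**(F2)** Let $Q$ be a set of words determined by a variable $U$. Put $a=\Pr[W_i\in Q]$ and $b=\mathbb E\,P(Q)$. The Donsker–Varadhan inequality, applied to $\theta\mathbf 1[W_i\in Q]$, gives

$$
\theta a\le I(W_i;U)+(e^\theta-1)b\qquad(\theta\in\mathbb R).
$$

Taking $\theta=-\ln2$ gives $b\le2a+2I(W_i;U)$. Taking $\theta=1$ gives $a\le I(W_i;U)+2b$.

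**(F3)** For a fixed set $J$, the set $S\setminus J$ has the law of $S$ conditioned on $S\cap J=\emptyset$. Consider a nonnegative function of $S$ and of variables independent of $S$. Replacing $S$ by $S\setminus J$ multiplies its expectation by at most $d^{-|J|}$.

### A.2 Every good code contains tables

Predict each received mark by its most likely value given $M$, all of $Y^{\mathrm w}$, and the earlier received marks. Use fixed conventions for ties and for conditions of probability zero. Any distribution $\pi$ satisfies $1-\max\pi\le-\ln\max\pi\le H(\pi)$. By the chain rule, the expected number of wrong predictions is at most $h$.

A *table* is a map from words to $[p]$. For a message $m$, a marked string $y$, and $0\le g\le|y|$, define the table $\Phi(m,y,g)$ as follows. It sends $w$ to the mark we would predict for $w$ if $w$ were inserted after the first $g$ entries of $y$.

Let $Y(A)$ be the marked text restricted to $A$, and let $S'$ be an independent copy of $S$. Define

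$$
T_i^A=\Phi\big(M,\;Y(A\setminus\{i\}),\;|A\cap[1,i)|\big),\qquad T_i=T_i^S,\qquad T_i'=T_i^{S'}.
$$

If $i$ survives, the prediction for its mark is $T_i(W_i)$. In that case, the whole table $T_i$ can be computed from $M$, $Y$, and the location of the entry in $Y$, without knowing $i$.

Let $e_i=\Pr[T_i(W_i)\ne B_i]$. The event $i\in S$ is independent of $(T_i,W_i,B_i)$, so

$$
\sum_ie_i\le h/s=O(\lambda n). \tag{4}
$$

Write $\|T-T'\|=P\{w:T(w)\ne T'(w)\}$.

**Lemma A.1.** *Both $\sum_i\mathbb E\|T_i-T_i'\|$ and $\sum_{i<n}\mathbb E\|T_i'-T_{i+1}'\|$ are $O(\lambda n)$.*

*Proof.* Put $A=S\cup S'$ and

$$
U_i=\big(M,\ S\setminus\{i\},\ S'\setminus\{i\},\ (W_j,B_j)_{j\in A\setminus\{i\}}\big).
$$

Apply (F1) with $Z=(M,S,S',W_A)$ and $\Xi=B_A$. The event $i\notin A$ is independent of $(W_i,U_i)$, and on this event $(Z,\Xi)$ is equivalent to $U_i$. Hence $d^2\sum_iI(W_i;U_i)\le2h_0$.

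The tables $T_i$, $T_i'$, $T_i^{S\setminus\{i-1\}}$, and $T_i^{S\setminus\{i+1\}}$ are determined by $U_i$. By (F3), each predicts $B_i$ from $W_i$ with error at most $e_i/d$. Apply (F2) to the set on which two of them disagree. Their expected distance is at most $4e_i/d+2I(W_i;U_i)$, and these bounds sum to $O(\lambda n)$. This proves the first claim.

By definition, $T_i^{S\setminus\{i+1\}}=T_{i+1}^{S\setminus\{i\}}$. The triangle inequality now gives $\sum_{i<n}\mathbb E\|T_i-T_{i+1}\|=O(\lambda n)$. The sequence $(T_i')$ has the same law as $(T_i)$. ∎

### A.3 A short description of the tables

Draw independent test words $v_1,\dots,v_q\sim P$. The *fingerprint* of a table is $\langle T\rangle=(T(v_1),\dots,T(v_q))$.

Divide $[n]$ into cells of $q^3$ consecutive positions, where the last cell may be shorter. Choose a uniform representative in each cell, and let $\sigma(i)$ be the representative of the cell containing $i$. Define

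$$
\tau_i=\langle T'_{\sigma(i)}\rangle,\qquad \Omega=(M,S',v_1,\dots,v_q,\sigma).
$$

The variables $\Omega$, $W$, and $S$ are mutually independent, and $\tau$ is a function of $(\Omega,W)$. In particular, $S$ is independent of $(\Omega,W,B,\tau)$.

**Lemma A.2.** *We have*

$$
\sum_i\Pr[\langle T_i\rangle\ne\tau_i]=O(q^4\lambda n), \tag{5}
$$

$$
H(\tau\mid\Omega)\le h_0/d+o(\lambda n). \tag{6}
$$

*Proof.* The left side of (5) is at most

$$
q\sum_i\mathbb E\|T_i-T'_{\sigma(i)}\|\le q\sum_i\mathbb E\|T_i-T_i'\|+q^4\sum_{i<n}\mathbb E\|T_i'-T_{i+1}'\|,
$$

so (5) follows from Lemma A.1.

The sequence $\tau$ is specified by the $q\lceil n/q^3\rceil$ symbols $T'_j(v_a)$, where $j$ ranges over the representatives. Given $(\Omega,S,Y)$, guess each symbol by $T_j(v_a)$. The representatives are uniform, so Lemma A.1 shows that the average error probability is $O(\lambda)$. The last cell contributes only $O(q^3/n)=o(\lambda)$ to this average. Fano's inequality and concavity give

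$$
H(\tau\mid\Omega,S,Y)=O(n/q^2)\cdot O(\lambda\ln V)=o(\lambda n).
$$

Therefore $H(\tau\mid\Omega,S,W_S)\le h_0+o(\lambda n)$.

For a fixed set $A$, the chain rule and the independence of the words give

$$
I(\tau;W_A\mid\Omega)=\sum_{i\in A}I(\tau,W_{A\cap[1,i)};W_i\mid\Omega)\le\sum_{i\in A}I(\tau,W_{<i};W_i\mid\Omega).
$$

Averaging over $A=S$ yields $I(\tau;W_S\mid\Omega,S)\le sI(\tau;W\mid\Omega)=sH(\tau\mid\Omega)$. Hence

$$
H(\tau\mid\Omega)=H(\tau\mid\Omega,S)\le sH(\tau\mid\Omega)+h_0+o(\lambda n),
$$

which is (6). ∎

### A.4 The cost of changing the table

In an interval of positions, choose a most frequent value of $\tau$ by a fixed rule. Call the positions with other values *stray*. Extending the interval by one position increases the number of stray positions by zero or one.

Scan $[n]$ from the left. Close the current interval as soon as it has $3u$ stray positions, and start a new one. This produces $K$ closed intervals and possibly one unfinished interval, all determined by $\tau$. From now on, "stray" refers to this partition.

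**Lemma A.3.** *We have $h\ge\frac d4(\ln V)\,\mathbb EK-o(\lambda n)$. The expected number of stray positions is $o(n)$.*

*Proof.* We bound $I(Y;S\mid\Omega,\tau)$ from both sides. The received words depend on $S$ only through $|S|$, so

$$
I(Y;S\mid\Omega)=I(Y;S\mid M)\le\ln(n+1)+h-h_0.
$$

By (6) and $h_0\le h$,

$$
I(Y;S\mid\Omega,\tau)\le I(Y;S\mid\Omega)+H(\tau\mid\Omega)\le h/d+o(\lambda n). \tag{7}
$$

For the lower bound, consider the $k$-th closed interval. There is a set $\Psi_k$ of fingerprints such that at least $u$ of its positions have $\tau_i\in\Psi_k$ and at least $u$ do not. If the most frequent value occurs at least $u$ times, take that value. Otherwise, add values until they cover at least $u$ positions. They then cover fewer than $2u$ of the more than $3u$ positions.

By a rule depending only on $\tau$, select a set $A_k$ of $u$ positions of the first kind and a set $A_k'$ of $u$ positions of the second kind. Put $X_k=|S\cap A_k|$ and $X=(X_k)_{k\le K}$. Let $N$ record all the totals $|S\cap(A_k\cup A_k')|$ and the part of $S$ outside the selected sets.

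The set $S$ is independent of $(\Omega,\tau)$, and $H(\mathrm{Bin}(u,s))=\frac12\ln u+O(1)$. Thus

$$
H(X\mid N,\Omega,\tau)=\big(2H(\mathrm{Bin}(u,s))-H(\mathrm{Bin}(2u,s))\big)\mathbb EK=\big(\tfrac12\ln u+O(1)\big)\mathbb EK. \tag{8}
$$

Now suppose that $Y$ is also given. From $(N,\tau)$, we know which received entries come from the $k$-th interval. Count those with $\langle T_i\rangle\in\Psi_k$. Then subtract the number of surviving positions in the interval, outside $A_k\cup A_k'$, with $\tau_i\in\Psi_k$. This number is known from $(N,\tau)$. Call the result $\hat X_k$.

Only entries with $\langle T_i\rangle\ne\tau_i$ cause errors, so (5) gives $\mathbb E\sum_k|X_k-\hat X_k|=O(q^4\lambda n)$. For $t>0$, every integer variable $Z$ satisfies

$$
H(Z)\le\mathbb E|Z|/t+\ln(1+2t),
$$

by comparison with the law proportional to $e^{-|z|/t}$. Apply this to each $X_k-\hat X_k$, conditionally on $(\Omega,\tau)$, with $t=q^5$. We obtain

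$$
H(X\mid N,\Omega,\tau,Y)\le o(\lambda n)+O(\ln\ln V)\,\mathbb EK. \tag{9}
$$

The pair $(X,N)$ is a function of $(S,\tau)$. By (8) and (9),

$$
I(Y;S\mid\Omega,\tau)\ge I(Y;X\mid N,\Omega,\tau)\ge\big(\tfrac14-o(1)\big)(\ln V)\,\mathbb EK-o(\lambda n).
$$

Comparison with (7) first gives $\mathbb EK=O(\lambda n/\ln V)$, and then the claimed bound on $h$. The expected number of stray positions is at most

$$
3u(\mathbb EK+1)=O\big(n(\ln V)^{-1/4}\big)+3u=o(n). \qquad ∎
$$

### A.5 Repeated words receive equal marks

Divide the intervals further at the multiples of $L$. We call the resulting parts *pieces*. Their number $K^+$ satisfies $K^+\le K+1+n/L$.

Call an ordered pair $(i,j)$ *near* if $0<|i-j|\le L$. A *triple* consists of a position $j$ and two distinct positions near $j$, all carrying the same word. By (2),

$$
\mathbb E[\#\text{triples}]\le2nL^2\sum_wP(w)^3\le 2\Lambda nL^2/V^2=o(\lambda n). \tag{10}
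$$

The next lemma does not follow from (4) alone. There may be $\Theta(\lambda n)$ prediction errors, which is also the order of the number of near repetitions. We must show that the embedder cannot concentrate its errors on the repetitions.

**Lemma A.4.** *The expected number of pairs $i\ne j$ in the same piece with $W_i=W_j$ and $B_i\ne B_j$ is $o(\lambda n)$.*

*Proof.* Put

$$
U_j^+=\big(\Omega,\ \tau,\ S\setminus\{j\},\ (W_i,B_i)_{i\in S\setminus\{j\}}\big).
$$

Apply (F1) with $A=S$, $Z=(\Omega,S,W_S)$, and $\Xi=(\tau,B_S)$. Together with (6), this gives

$$
\sum_jI(W_j;U_j^+)\le\big(H(\tau\mid\Omega)+h_0\big)/d=O(\lambda n). \tag{11}
$$

For each near pair, let $\mathcal E_{ij}$ be an event determined by $\Omega$, $\tau$, $W_i$, $B_i$, the set $S\setminus\{i,j\}$, and the words and marks on that set. We claim that, with sums over near pairs,

$$
\sum\Pr[\mathcal E_{ij}]=o(nL)\quad\Longrightarrow\quad\sum\Pr[\mathcal E_{ij},\,W_i=W_j]=o(\lambda n). \tag{12}
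$$

To prove the claim, let

$$
Q_j=\{W_i:\ i\in S,\ (i,j)\text{ is near, and }\mathcal E_{ij}\text{ holds}\}.
$$

This set is determined by $U_j^+$. By (2), $\sum_j\mathbb EP(Q_j)\le(\Lambda/V)\,o(nL)=o(\lambda n)$. For every fixed $\theta>0$, (F2) and (11) give

$$
\sum_j\Pr[W_j\in Q_j]\le\frac{O(\lambda n)+e^\theta\,o(\lambda n)}{\theta}.
$$

Since $\theta$ is arbitrary, the left side is $o(\lambda n)$. The number of near pairs with $i\in S$, $\mathcal E_{ij}$, and $W_i=W_j$ is at most $\sum_j\mathbf 1[W_j\in Q_j]$ plus the number of triples. By (10), its expectation is $o(\lambda n)$. The event $i\in S$ is independent of $\mathcal E_{ij}\cap\{W_i=W_j\}$, so dividing by $s$ proves (12).

Let $T_{ij}=T_i^{S\setminus\{j\}}$. If $(i,j)$ is counted in the lemma, then one of the following events holds for $(i,j)$ or for $(j,i)$:

- (a) $i$ or $j$ is stray.
- (b) $T_{ij}(W_i)\ne B_i$.
- (c) $\tau_i=\tau_j$ and $T_{ij}(W_i)\ne T_{ji}(W_i)$.

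Each event has the form required in (12). It remains to show that each has total probability $o(nL)$ over the near pairs. For (a), this follows from Lemma A.3. For (b), (F3) and (4) bound the total by $2L\sum_ie_i/d=o(nL)$.

For (c), let $Q$ be the set on which $T_{ij}$ and $T_{ji}$ disagree if $\tau_i=\tau_j$, and let $Q$ be empty otherwise. This set is determined by $U_i^+$. By (F2) and (F3),

$$
\Pr[(\mathrm c)]\le I(W_i;U_i^+)+2d^{-2}\,\mathbb E\big[\|T_i-T_j\|\,\mathbf 1[\tau_i=\tau_j]\big].
$$

The test words are independent of the tables. Two tables at distance $x$ have equal fingerprints with probability $(1-x)^q$, and $x(1-x)^q\le1/q$. The last expectation is therefore at most

$$
\Pr[\langle T_i\rangle\ne\tau_i]+\Pr[\langle T_j\rangle\ne\tau_j]+1/q .
$$

By (5) and (11), the total for (c) is $O\big(nL(q^4\lambda+1/q)\big)=o(nL)$. ∎

### A.6 The cost of keeping the table

**Lemma A.5.** *We have*

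$$
H(Y^{\mathrm b}\mid Y^{\mathrm w})\le sn\ln p-\frac{s^2n^2\ln p}{2V\,\mathbb EK^+}+o(\lambda n).
$$

*Proof.* Divide $Y$ into *segments* of $u$ consecutive entries, leaving a shorter remainder unassigned. Two distinct segments are *linked* if all their entries come from a single piece. Let $\Gamma$ be this relation. The segments inside a piece are consecutive, so one bit per segment specifies $\Gamma$. Hence

$$
H(\Gamma\mid Y^{\mathrm w})\le(n/u)\ln2=o(\lambda n).
$$

For segments $a<b$, let $Z_{ab}$ count the pairs of equal words with one word in each segment. Given $|S|$, the received words are i.i.d. Thus $Z_{ab}$ has mean $\mu=u^2/V$ and variance at most $\mu+2\Lambda u^3/V^2=O(\mu)$. Since $\mu\to\infty$, we have $\mathbb E|Z_{ab}-\mu|=o(\mu)$.

Linked segments satisfy $b-a\le L/u$, and at most $nL/u^2$ pairs of segments are this close. Summing the deviations over all such pairs gives $o(nL/V)=o(\lambda n)$. Consequently, however $\Gamma$ depends on the words,

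$$
\mathbb E\sum_{a<b\text{ linked}}Z_{ab}=\mu\,\mathbb E[\#\text{linked pairs}]+o(\lambda n),
$$

and this quantity is $O(\lambda n)$.

A piece with $x$ survivors contains $m\ge x/u-2$ whole segments, and $\mu\binom m2\ge(x^2-6ux)/(2V)$. Sum over the pieces and apply the Cauchy–Schwarz inequality twice:

$$
\mu\,\mathbb E[\#\text{linked pairs}]\ge\frac1{2V}\,\mathbb E\Big[\frac{|S|^2}{K^+}\Big]-\frac{3un}{V}\ge\frac{s^2n^2}{2V\,\mathbb EK^+}-o(\lambda n).
$$

Let $\mathcal J$ be the set of received positions whose word also occurs in an earlier linked segment. It is determined by $(Y^{\mathrm w},\Gamma)$. Its size is at most $\sum_{\text{linked}}Z_{ab}$, and it falls short of this sum by at most the number of triples. By (10),

$$
\frac{s^2n^2}{2V\,\mathbb EK^+}-o(\lambda n)\le\mathbb E|\mathcal J|=O(\lambda n). \tag{13}
$$

Guess the mark at each position of $\mathcal J$ by copying the mark of the first such earlier occurrence. Let $\mathcal F\subseteq\mathcal J$ be the set of wrong guesses. Lemma A.4 gives $\mathbb E|\mathcal F|=o(\lambda n)$. For every fixed $\theta>0$, comparison with the law proportional to $e^{-\theta|\mathcal F|}$ on subsets of $\mathcal J$ gives

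$$
H(\mathcal F\mid Y^{\mathrm w},\Gamma)\le\theta\,\mathbb E|\mathcal F|+e^{-\theta}\,\mathbb E|\mathcal J|.
$$

Since $\theta$ is arbitrary, this entropy is $o(\lambda n)$.

Given $(Y^{\mathrm w},\Gamma,\mathcal F)$, all marks can be reconstructed from left to right from the marks outside $\mathcal J\setminus\mathcal F$. Therefore

$$
H(Y^{\mathrm b}\mid Y^{\mathrm w})\le\big(sn-\mathbb E|\mathcal J|+\mathbb E|\mathcal F|\big)\ln p+o(\lambda n),
$$

and (13) completes the proof. ∎

### A.7 Combining the two costs

Put $\kappa=\mathbb EK^+/n$. Then $\mathbb EK\ge\kappa n-1-n/L$, and $(\ln V)/L\le\lambda/\omega$. Substituting Lemmas A.3 and A.5 into (3) gives

$$
s\ln p-\frac{I(M;Y)}n\ \ge\ \frac{d\,\kappa\ln V}{4}+\frac{s^2\ln p}{2V\kappa}-\frac{\lambda}{4\omega}-o(\lambda)\ \ge\ \Delta-\frac\lambda{4\omega}-o(\lambda).
$$

The last step is the inequality of arithmetic and geometric means. The ratio $\Delta/\lambda=s\sqrt{d\ln p/2}$ is a positive constant. Choose $\omega$ so that $\lambda/(4\omega)\le\eta\Delta/2$, and then choose $V_0$ so that the $o(\lambda)$ term is at most $\eta\Delta/2$. This proves Theorem 3.5. ∎

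## B Extension to a Validator Who Holds the Original

**Proposition B.1.** *Assume (2). If the validator also knows $W$, the capacity is at least $s\ln p-8\Lambda/(sV)$.*

*Proof.* Give each message an independent uniform string of $n$ marks. The validator lists all increasing sequences of positions on which $W$ equals $Y^{\mathrm w}$. It accepts a message that explains the marks along some listed sequence. If the list has size $N$, a wrong message is accepted with probability at most $|\mathcal M|Np^{-|S|}$. By Markov's inequality and the law of large numbers, it suffices to show that

$$
\mathbb EN\le\Big(1+\frac{8\Lambda}{sV}\Big)^n .
$$

Let $i_1<i_2<\cdots$ be the true surviving positions, and put $i_0=0$. Continue the deletion process beyond $n$, so that the gaps $i_g-i_{g-1}$ are independent geometric variables. For a candidate $(i_g')_{g\le|S|}$, let $J=\{g:i_g'\ne i_g\}$. The map $i_g\mapsto i_g'$ is increasing, so the edges $\{i_g,i_g'\}$ with $g\in J$ form disjoint paths. By (2), the candidate matches the received words with probability at most $(\Lambda/V)^{|J|}$.

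We now count the candidates with a given $J$. For a maximal run of $j$ consecutive indices in $J$, the candidate positions lie between the two true positions that flank the run. The distance $G$ between these positions is a sum of $j+1$ gaps, and different runs use disjoint gaps. Each gap satisfies

$$
\mathbb E\,(1+s/2)^{\text{gap}}=\frac{2+s}{1+s}\le2.
$$

Hence

$$
\mathbb E\binom Gj\le(2/s)^j\,\mathbb E\,(1+s/2)^G\le(2/s)^j\,2^{j+1}\le(8/s)^j .
$$

The expected number of matching candidates with a given $J$ is thus at most $(8\Lambda/(sV))^{|J|}$. Summing over $J\subseteq[n]$ completes the proof. ∎
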